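# Sparse Covers for Sums of Indicators by Moving Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the theorem of Daskalakis and Papadimitriou on proper $\epsilon$-covers of Poisson Binomial distributions, including its running time and the form of the distributions in the cover. The proof uses one operation: view $r$ of the parameters as the roots of a polynomial, and change its constant term. It needs no Poisson or Binomial approximation theorem, no Fourier analysis and no dynamic programming. The resulting cover has size $n^2+n\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$.

## 1 Introduction

For $p\in[0,1]^n$, let $\mathrm{PBD}(p)$ be the law of a sum of $n$ independent indicators with expectations $p_1,\dots,p_n$. These laws are the *Poisson Binomial distributions of order $n$*, and $\mathcal S_n$ denotes the set of them. We prove the following form of the main theorem of Daskalakis and Papadimitriou [DP15].

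**Theorem 1 (Main Theorem).** *Let $n\ge1$, $0<\epsilon\le1$ and $k=3\lceil 14/\epsilon\rceil$. There is a set $\mathcal S_{n,\epsilon}\subset\mathcal S_n$ with these properties:*

1. *every member of $\mathcal S_n$ is within total variation distance $\epsilon$ of a member of $\mathcal S_{n,\epsilon}$;*
2. *$|\mathcal S_{n,\epsilon}|\le n^2+n\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$;*
3. *$\mathcal S_{n,\epsilon}$ can be listed in time $O(n^2\log n)+O(n\log n)\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$.*

*Each member of $\mathcal S_{n,\epsilon}$ has a parameter vector in one of two forms:*

- *($k$-sparse form) all coordinates are multiples of $1/k^2$, and at most $k^3$ of them lie in $(0,1)$;*
- *($(n,k)$-Binomial form) some $\ell$ coordinates equal a common value $q\in\{\frac1n,\dots,\frac nn\}$, the others are $0$, and $\ell q(1-q)\ge k^2$.*

This is slightly stronger than the original statement. There the exponents in items 2 and 3 are $O(\log^2(1/\epsilon))$, and the Binomial form requires only $\ell q\ge k^2$ and $\ell q(1-q)\ge k^2-k-1$.

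A cover of this kind replaces a search over $\mathcal S_n$ by a search through a short list. This is how it is used to find approximate equilibria of anonymous games; see [DP15].

We first outline the argument and state its two ingredients, Theorems 2 and 3. Section 1.4 discusses earlier work, and Section 2 introduces the basic operation. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, and the lemma on which they rest is proved in Section 6. The proofs use no result from the papers cited.

### 1.1 Proof Outline and Additional Results

Write $d(p,p')$ for the total variation distance between $\mathrm{PBD}(p)$ and $\mathrm{PBD}(p')$, and $V(p)$ for the variance of $\mathrm{PBD}(p)$.

There are too many vectors in sparse form to list them all. The next theorem says that those with few distinct coordinates suffice, and Theorem 1 follows from it by counting.

**Theorem 2.** *Let $k\ge6$ be a multiple of $3$. For every $p\in[0,1]^n$ there is a $p'\in[0,1]^n$ with $d(p,p')\le41/k$ such that either*

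- *$p'$ is in $(n,k)$-Binomial form, or*
- *$p'$ is in $k$-sparse form and takes at most $9\lceil\log_2k\rceil$ distinct values in $(0,1)$.*

Theorem 2 is obtained by rounding the vectors supplied by the following result.

**Theorem 3.** *Let $p\in[0,1]^n$ have variance $V>0$.*

*(a) Some $u\in[0,1]^n$ with $V(u)=V$ and $d(p,u)\le20/\sqrt V$ has at most one positive coordinate smaller than its largest coordinate.*

*(b) For each integer $j\ge1$, some $u\in[0,1]^n$ with $V(u)=V$ and $d(p,u)\le16\cdot2^{-j}$ takes fewer than $3j$ distinct values in $(0,1)$.*

Both theorems are proved with *$r$-moves*. Such a move adds a constant $\delta$ to the monic polynomial whose roots are $r$ chosen coordinates. It preserves the first $r-1$ power sums of the coordinates and lowers the $r$-th by $r\delta$. The distribution changes by $\delta$ times an $r$-th difference of the law of the remaining summands, which is easy to bound.

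### 1.2 Outline of Proof of Theorem 2

If the variance is at least $k^2+2$, Theorem 3(a) gives a vector that is almost in Binomial form, and $1$-moves put it in that form. Otherwise we apply Theorem 3(b) and use $2$-moves to push coordinates onto a uniform grid of spacing $3/k$. These moves change the variance by a fraction $O(1/k)$, and so cost $O(1/k)$ in distance. At most one coordinate per grid cell is left over, and we round it to a multiple of $1/k^2$.

### 1.3 Outline of Proof of Theorem 3

We lower the $r$-th power sum until no $r$-move can lower it further. The vector then has fewer than $r$ distinct values in $(0,1)$, and for $r=3$ it has the shape required in (a). The distance traveled is charged to the drop in the power sum. To bound that drop, we replace $x^r$ by a monic polynomial of degree $r$ that is small on $[0,1]$. Parts (a) and (b) are the cases $r=3$ and $r=3j$ of this one argument.

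### 1.4 Related Work

The proof in [DP15] reaches the two forms through three theorems obtained by Stein's method: Poisson approximation [BHJ92], Binomial approximation [Ehm91] and translated Poisson approximation [Röl07]. It then prunes the cover with a moment-matching theorem derived from Roos's expansion [Roo00], and finds representatives by dynamic programming. We keep its division into two forms, and its idea of rounding to the endpoints of an interval while preserving the sum. We neither use nor reprove the moment-matching theorem.

The closest later work is by Diakonikolas, Kane and Stewart. In [DKS15a] they construct proper covers of size $n\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$, with no $n^2$ term, and prove a matching lower bound. The improved exponent in Theorem 1 is therefore due to them. Their proof approximates the logarithm of the Fourier transform, and their cover theorem does not assert the two forms.

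In [DKS15b] the same authors show that $O(\log(1/\epsilon))$ distinct parameters suffice for an $\epsilon$-approximation. Theorem 3(b) is an explicit version of that result. Their proof combines Fourier estimates, a partition of $[0,1]$ into several scales, and a theorem of Riener [Rie12] on symmetric polynomials.

Several of the devices below are also known.

- Reduction to few distinct parameters by an extremal argument goes back to Chebyshev and to Hoeffding [Hoe56]. Mattner [Mat22] treats several fixed moments. Perturbing the coefficients of a real-rooted polynomial is the method of [Rie12].
- The compactness step in Section 5 is the one behind Ekeland's variational principle [Eke74].
- The pairwise rounding in Section 4.2 is a form of pipage rounding [AS04]. It is used for parameters near $0$ and $1$ in [DKS15b].
- Lemma 2 is known with better constants [BJ89]. The covariance identity in its proof, and the use of blocks to bound higher differences, appear for example in [ČPRS09]. The case $r=1$ of Lemma 1(b) is essentially the upper bound in [Kon26].
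- Binomial approximation with two matched moments, as in Theorem 3(a), has previously been obtained by Stein's method; see [BHJ92, ČPRS09].

What appears to be new is charging total variation distance to the drop of a power sum during the extremal argument. That argument then supplies its own error bound, so no separate approximation theorem is needed for either form.

## 2 Preliminaries

*Power sums and variance.* Put $s_m(p)=\sum_ip_i^m$ and $v(x)=x(1-x)$. Then
$$V(p)=\sum_iv(p_i)=s_1(p)-s_2(p).$$

*Generating polynomials.* For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of its coefficients, so that $\|FH\|\le\|F\|\,\|H\|$. The probabilities of $\mathrm{PBD}(p)$ are the coefficients of
$$G_p(z)=\prod_i(1-p_i+p_iz).$$
Hence $\|G_p\|=1$ and $d(p,p')=\frac12\|G_p-G_{p'}\|$.

*Moves.* An *$r$-move of size $\delta\in\mathbb R$* replaces $r$ coordinates $x_1,\dots,x_r$ of a vector by numbers $y_1,\dots,y_r\in[0,1]$ satisfying the polynomial identity
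$$\prod_{i=1}^r(t-y_i)=\prod_{i=1}^r(t-x_i)+\delta. \tag{1}$$
Thus a $1$-move subtracts $\delta$ from one coordinate. A $2$-move keeps the sum of two coordinates and adds $\delta$ to their product. The *cost* of a move from $p$ to $p'$ is $d(p,p')$. Define
$$M_r(V)=\min\{4,\;8r/V\}^{r/2},\qquad M_r(0)=2^r.$$

**Lemma 1.** *If an $r$-move of size $\delta$ takes $p$ to $p'$, then*

*(a) $s_m(p')=s_m(p)$ for $m<r$, and $s_r(p')=s_r(p)-r\delta$;*

*(b) $d(p,p')\le\frac12|\delta|\,M_r(V(p))$.*

The proof is in Section 6.

*Conventions.* As in [DP15], asymptotic bounds refer to large $n$ and small $\epsilon$. A distribution is output in compressed form, by giving its distinct parameters and their multiplicities.

## 3 Proof of Theorem 1

Let $j=\lceil\log_2k\rceil$, and let $\mathcal S_{n,\epsilon}$ consist of the laws of all vectors of the two kinds in Theorem 2. Since $41/k\le\epsilon$, this is an $\epsilon$-cover.

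A distribution of the first kind is determined by $\ell$ and $i=nq$, both in $\{1,\dots,n\}$. So there are at most $n^2$ of them, and there are none unless $k^2\le n$. To list them, compute $i(n-i)$ for each $i$, and run through $\ell$, testing $\ell\, i(n-i)\ge k^2n^2$. Each test takes one addition and one comparison of $O(\log n)$-bit integers, so the total time is $O(n^2\log n)$.

A distribution of the second kind is determined by the number of coordinates equal to $1$ and by the contents of $9j$ slots. Each slot is empty, or holds one of $k^2-1$ values together with a multiplicity in $\{1,\dots,k^3\}$. This gives at most $k^5$ choices per slot, and at most
$$(n+1)\,k^{45j}=n\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$$
descriptions. Run through them, and keep those that list their values in strictly increasing order with empty slots last, use at most $k^3$ coordinates in $(0,1)$, and use at most $n$ nonzero coordinates. Each description takes time $O(\log n)\cdot(\log k)^{O(1)}$. A distribution of both kinds is listed twice, which does no harm. ∎

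## 4 Proof of Theorem 2

Let $V=V(p)$. If $V=0$, all coordinates are $0$ or $1$, and we take $p'=p$.

### 4.1 The Case $V\ge k^2+2$

Take $u$ from Theorem 3(a), so that $d(p,u)\le20/k$. Let $\ell$ be the number of positive coordinates of $u$, let $b$ be the largest, and put $q=\lceil nb\rceil/n$. Obtain $p'$ by raising the positive coordinates to $q$, one at a time.

All but at most one of these coordinates equal $b$, so the total increase is at most $1+\ell/n\le2$. Since $v$ is $1$-Lipschitz on $[0,1]$, the variance stays at least $V-2\ge k^2$ throughout. In particular $\ell q(1-q)\ge k^2$, so $p'$ is in Binomial form.

By Lemma 1(b), these $1$-moves cost at most $\frac12\cdot2\cdot\sqrt8/k<3/k$ in total. Hence $d(p,p')\le23/k$.

### 4.2 The Case $0<V<k^2+2$

Take $u$ from Theorem 3(b) with $j=\lceil\log_2k\rceil$, so that $d(p,u)\le16/k$. Put $h=k/3\ge2$. Divide $[0,1]$ into $h$ closed *cells* of length $1/h$, and call their endpoints *grid points*. Grid points are multiples of $1/k^2$. We obtain $p'$ from $u$ in two stages.

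**Stage 1.** While some cell has two coordinates in its interior, push them apart, keeping their sum, until one reaches an endpoint. Each step puts another coordinate on the grid, so the process stops.

**Stage 2.** At most $h$ coordinates are now off the grid. Round each to a nearest multiple of $1/k^2$.

*The distance.* Let $L$ be the function that agrees with $v$ on the grid and is affine on each cell. For $x$ in the interior of a cell $[a,b]$,
$$0\le v(x)-L(x)=(x-a)(b-x)=\frac{b-a}{\frac1{x-a}+\frac1{b-x}}\le\frac{b-a}{\frac1x+\frac1{1-x}}=\frac{v(x)}h .$$
Stage 1 preserves the sum of $L$ over the coordinates. So throughout that stage the variance is at least
$$\sum_iL(u_i)\ge(1-1/h)V\ge V/2.$$

Each step of Stage 1 is a $2$-move of some size $\delta<0$, and by Lemma 1(a) it lowers the variance by $2|\delta|$. The variance falls by at most $V/h$ in all, so $\sum|\delta|\le V/(2h)$. By Lemma 1(b), a step costs at most $\frac12|\delta|\cdot16/(V/2)=16|\delta|/V$. Stage 1 therefore costs at most $8/h=24/k$.

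Since $M_1\le2$, Stage 2 costs at most $h/(2k^2)\le1/k$. Altogether $d(p,p')\le(16+24+1)/k=41/k$.

*The form.* All coordinates of $p'$ are multiples of $1/k^2$. After Stage 1 the variance is at most $V$, and each coordinate at a grid point in $(0,1)$ contributes at least $v(1/h)\ge1/(2h)$ to it. So the number of coordinates of $p'$ in $(0,1)$ is at most
$$2hV+h\le h(2k^2+5)\le3hk^2=k^3.$$

Finally, fewer than $3j$ cells suffice to contain the coordinates of $u$ that lie in $(0,1)$. Neither stage moves a coordinate that is on the grid, or takes a coordinate out of its cell. At the end each cell contains at most three distinct values, namely its endpoints and one interior point. So $p'$ takes at most $9j$ distinct values in $(0,1)$. ∎

## 5 Proof of Theorem 3

Let $r=3j$, taking $j=1$ for part (a), and put $M=M_r(V)$. Let $K$ be the set of $u\in[0,1]^n$ such that
$$s_m(u)=s_m(p)\ \text{ for } 1\le m<r,\qquad d(p,u)\le\frac M{2r}\bigl(s_r(p)-s_r(u)\bigr). \tag{2}$$
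The set $K$ is compact and contains $p$. All its members have variance $V$, because $r\ge3$. Choose $u\in K$ minimizing $s_r$.

*No $r$-move of positive size applies to $u$.* By Lemma 1, a move of size $\delta>0$ would preserve the equalities in (2). It would raise the left side of the inequality by at most $M\delta/2$, and the right side by exactly $M\delta/2$. The new vector would thus lie in $K$ and have smaller $s_r$, a contradiction.

*The shape of $u$.* Suppose $u$ has $r$ distinct coordinates in $(0,1)$. The monic polynomial with these roots takes nonzero values of alternating sign at $r+1$ points of $[0,1]$. It still does so after a small $\delta>0$ is added, so it still has $r$ roots in $[0,1]$. This is a move of positive size, which is impossible. Hence $u$ has the shape required in (b).

For (a), where $r=3$, suppose $u$ has three coordinates $0<x\le y<b$. For small $\delta>0$, the cubic $(t-x)(t-y)(t-b)+\delta$ has signs $-,+,-,+$ at the points $0,\ y,\ (y+b)/2,\ b$. It therefore has three roots in $[0,1]$, which again gives a move of positive size. Hence at most one positive coordinate of $u$ is smaller than the largest.

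*The distance.* Let $c(x)=x(x-\frac12)(x-1)$. On $[0,1]$ we have $|c(x)|\le v(x)/2$. We also have $|c(x)|\le1/16$: by symmetry assume $x\le\frac12$, and then $x(\frac12-x)\le\frac1{16}$. So $f=c^j$ is monic of degree $r$ and satisfies
$$|f(x)|\le\tfrac12\,16^{1-j}\,v(x)\qquad(0\le x\le1).$$
The power sums of $p$ and $u$ agree in degrees below $r$, and both vectors have variance $V$. Therefore
$$s_r(p)-s_r(u)=\sum_if(p_i)-\sum_if(u_i)\le16^{1-j}\,V,$$
and (2) gives
$$d(p,u)\le\frac{MV}{2r}\,16^{1-j}.$$

For (a), use $M\le(24/V)^{3/2}$ to get $d(p,u)\le4\sqrt{24/V}\le20/\sqrt V$.

For (b), use $M\le2^{r-2}\cdot8r/V$ to get $d(p,u)\le2^{3j}\,16^{1-j}=16\cdot2^{-j}$. ∎

## 6 Deferred Proofs

It remains to prove Lemma 1. We begin with a bound on first differences.

**Lemma 2.** *Every parameter vector $p$, possibly empty, satisfies*
$$\|(1-z)G_p\|^2\le\min\Bigl\{4,\ \frac8{1+V(p)}\Bigr\}.$$

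**Proof.** Put $V=V(p)$. We have $\|(1-z)G_p\|\le\|1-z\|=2$, which settles the case $V\le1$.

Let $V>1$, and let $X=\sum_iX_i$, where the $X_i$ are independent indicators with expectations $p_i$. Since $\mathbb E[(X_i-p_i)z^{X_i}]=v(p_i)(z-1)$, independence gives
$$v(p_i)\,(z-1)\,G_p(z)=(1-p_i+p_iz)\;\mathbb E\bigl[(X_i-p_i)z^X\bigr].$$
Summing over $i$ yields
$$V\,(z-1)\,G_p(z)=\mathbb E[Az^X]+z\,\mathbb E[Bz^X],$$
where $A=\sum_i(1-p_i)(X_i-p_i)$ and $B=\sum_ip_i(X_i-p_i)$. Both $A$ and $B$ have mean $0$ and variance at most $V$. So the right side has norm at most $\mathbb E|A|+\mathbb E|B|\le2\sqrt V$. Hence $\|(1-z)G_p\|^2\le4/V\le8/(1+V)$. ∎

**Proof of Lemma 1.** (a) The power sums of the roots of $t^r+c_1t^{r-1}+\dots+c_r$ satisfy Newton's identities
$$s_m+c_1s_{m-1}+\dots+c_{m-1}s_1+mc_m=0\qquad(1\le m\le r).$$
A move adds $\delta$ to $c_r$ and fixes the other coefficients. So it fixes $s_1,\dots,s_{r-1}$ and subtracts $r\delta$ from $s_r$.

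(b) Substitute $t=1/(1-z)$ in (1) and multiply by $(1-z)^r$. This gives
$$\prod_{i=1}^r(1-y_i+y_iz)=\prod_{i=1}^r(1-x_i+x_iz)+\delta(1-z)^r.$$
Hence $G_{p'}-G_p=\delta(1-z)^rG_w$, where $w$ is the vector of the other $n-r$ coordinates.

Put $V=V(p)$. Since $v\le1/4$, we have $V(w)\ge V-r/4$. Deal the coordinates of $w$ into $r$ initially empty blocks $w^1,\dots,w^r$, always adding to a block of least variance. The variances of the blocks never differ by more than $1/4$, so each ends up at least $V/r-1/2$. In particular $1+V(w^i)\ge V/r$ for every $i$. By Lemma 2,
$$2\,d(p,p')=|\delta|\,\bigl\|(1-z)^rG_w\bigr\|\le|\delta|\prod_{i=1}^r\bigl\|(1-z)G_{w^i}\bigr\|\le|\delta|\,M_r(V).\qquad ∎$$
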